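# Exact Minimax Constants for High-Dimensional Integration with Product Sobolev Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates say little about numerical integration when the number $N$ of evaluations is only polynomial in the dimension $d$. What matters then is the constant in front of $1/N$. We compute this constant for tensor powers of a fixed univariate kernel of Sobolev type, assuming a positive kernel mean and a normalised second eigenvalue $\gamma<1$. Sobolev spaces of mixed smoothness and product Matérn kernels qualify. If $k\ge0$ is a fixed integer, $d\to\infty$ and $d^k\ll N\ll d^{k+1}$, the normalised minimax mean square error over all randomised algorithms is $(1+o(1))\gamma^{2k+2}/N$. In the same normalisation, approximating the integrand and applying Monte Carlo to the residual cannot improve on the constant $\gamma^{k+1}$. The optimum is attained by an unbiased quasi-Monte Carlo estimator whose control functional is fitted only to the low-order frequencies that the point set aliases. For the standard Sobolev norms this estimator does not depend on the smoothness.

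## 1 Introduction

Suppose that the integral $I[f]=\int_{[0,1]^d}f(\boldsymbol x)\,d\boldsymbol x$ must be estimated from $N$ values of $f$. Monte Carlo (MC) has mean square error (MSE) $\mathrm{Var}(f)/N$. For fixed $d$, smoothness buys a faster rate: the optimal MSE is of order $N^{-2\alpha/d-1}$ for isotropic smoothness $\alpha$ [1] and $N^{-2\alpha-1}$ for mixed smoothness $\alpha$ [20]. Oates and Girolami [13] showed that a quasi-Monte Carlo (QMC) rule can exploit unknown smoothness if a fitted function of integral zero, a *control functional* (CF), is first subtracted from $f$. They saw the benefit disappear by $d=5$, and named rate constants, mixed smoothness and high dimensions as matters for further work.

In many applications $N$ is no larger than a small power of $d$. Three questions then arise. (Q1) What is the smallest possible value of $N\times\mathrm{MSE}$? (Q2) Does QMC with a CF achieve more than MC with a CF? (Q3) Must the smoothness be known in order to reach the optimum?

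Earlier work gives partial answers. Hinrichs [6] proved that importance sampling keeps the normalised value of $N\times\mathrm{MSE}$ below $\pi/2$ for non-negative kernels, and Novak and Woźniakowski [12] proved that this order is sharp for decomposable product kernels. Krieg [8] combined randomised approximation with MC to obtain useful bounds for moderate $N$. With the least-squares estimate of [3], that method gives the constant $\gamma^{k+1}$ in the notation above. Latin hypercube sampling removes the additive part of $f$ [18, 14], which gives the upper half of our main result when $k=0$. Orthogonal arrays of strength $s$ remove interactions up to order $s$ [14]. They need at least order $d^{\lfloor s/2\rfloor}$ points [16], and this many suffice for two levels or for polynomials of total degree $s$ [9]. With many levels, however, the constructions known to us need more than $d^{s-2}$ points [22].

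This paper answers (Q1–3) for product kernels that satisfy Assumptions 1–2 below. Write $V$ for $N$ times the normalised minimax MSE. For each fixed integer $k\ge0$ we prove that
$$V\longrightarrow\gamma^{2k+2}\qquad\text{when}\quad N/d^k\to\infty,\quad N/d^{k+1}\to0 .$$
Combining QMC with a CF therefore *squares* the constant that approximation followed by MC can reach. The dependence on $k$ resembles the staircase in high-dimensional kernel regression [4], but each step removes two orders of interaction instead of one. We also find the asymptotics of $\log V$ for budgets between polynomial and exponential, and the exact constant for the isotropic spaces of order $\alpha>d/2$ used in [13].

Hickernell, Lemieux and Owen [5] observed that only the aliased frequencies of a control variate affect a QMC rule. Our method turns this into a saving. Among $D$ low-order frequencies, a random digital net of $N$ points aliases about $D/N$, and each of these can be estimated from a bounded number of further evaluations. All $D$ frequencies can thus be removed once $N\gg\sqrt D$. A separate modification of the net removes one more order of interaction.

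## 2 Background

**Notation.** Write $[d]=\{1,\dots,d\}$ and $D_s=\sum_{r\le s}\binom dr$. An *algorithm* $\hat I$ with budget $N$ is any measurable procedure that evaluates $f$ at no more than $N$ points. It may be randomised, adaptive, non-linear and biased. For a Hilbert space $\mathcal H$ of functions on $[0,1]^d$, define
$$V(N,\mathcal H):=\frac{N}{\|I\|^2}\,\inf_{\hat I}\ \sup_{\|f\|_{\mathcal H}\le1}\mathbb E\,|\hat I[f]-I[f]|^2 ,$$
where $\|I\|$ is the norm of the integral on $\mathcal H$.

**Product Kernels.** Let $H$ be a reproducing kernel Hilbert space on $[0,1]$ with kernel $K$. Its tensor power $H_d$ has kernel $\prod_jK(x_j,y_j)$. The kernel mean $h=\int K(\cdot,y)\,dy$ satisfies $\langle g,h\rangle_H=\int g$, so $\|I\|=\|h\|_H^d$ on $H_d$.

*Assumption 1:* $H$ is norm-equivalent to the Sobolev space $H^\alpha([0,1])$ for some real $\alpha>1/2$.

*Assumption 2:* $h>0$ on $[0,1]$, and
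$$\gamma:=\sup\Big\{\int g^2/h\ :\ \|g\|_H\le1,\ \int g=0\Big\}<1 .$$

Section 4 verifies Assumption 2 for the standard Sobolev norms and for every non-negative kernel that satisfies Assumption 1. We use three standard consequences of Assumption 1 [17]: multiplication is continuous on $H$; if $g\in H$ has no zeros then $1/g\in H$; and $H$ embeds in a Hölder space, hence compactly in $L_2$.

**Normalisation.** Let $\rho=h/\|h\|_H^2$. This is a probability density, and its distribution function $F$ is bi-Lipschitz. Replace $g$ by $\tilde g=(g/\rho)\circ F^{-1}$ and give $\tilde g$ the norm $\|h\|_H\|g\|_H$. Then
$$\int\tilde g=\int g,\qquad \int\tilde g^2=\|h\|_H^2\int g^2/h,\qquad\tilde\rho=1 .$$
Applied in every coordinate, this is importance sampling from $\rho^{\otimes d}$. It turns evaluations into evaluations and leaves $V$ unchanged. If $h=1$ it does nothing. From now on we work in the normalised space, which has the following properties.

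- **(P1)** $1\in H$ and $\langle g,1\rangle_H=\int g$. In particular $\|I\|=1$.
- **(P2)** $\int g^2\le\gamma\|g\|_H^2$ whenever $\int g=0$. Equality holds for some $\varphi$ with $\int\varphi=0$, $\int\varphi^2=1$ and $\varphi^2\in H$.
- **(P3)** $|g(x)-g(y)|\le C_H\|g\|_H|x-y|^\beta$ for some $C_H$ and $\beta>0$.

**ANOVA and Walsh Expansions.** Let $f=\sum_{u\subseteq[d]}f_u$ be the ANOVA decomposition of $f\in L_2$. Put $\sigma_u^2=\int f_u^2$ for $u\ne\emptyset$, and $\sigma_\emptyset^2=0$.

Identify $\boldsymbol x$ with its array of binary digits $x_{j,i}$, and let $\oplus$ denote digitwise addition modulo 2. A *frequency* is a finite set $\kappa\subset[d]\times\mathbb N$ of digit positions. The Walsh functions
$$w_\kappa(\boldsymbol x)=\prod_{(j,i)\in\kappa}(-1)^{x_{j,i}}$$
form an orthonormal basis of $L_2$ [2], with coefficients $\hat f(\kappa)$. Let $u(\kappa)$ be the set of coordinates that occur in $\kappa$, so that $f_u=\sum_{u(\kappa)=u}\hat f(\kappa)w_\kappa$. The *order* of $\kappa$ is $|u(\kappa)|$, and its *depth* is
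$$\ell(\kappa)=\sum_{j\in u(\kappa)}\max\{i:(j,i)\in\kappa\}.$$

Our error bounds involve three quantities:
$$U_s(f)=\sum_{|u|>s}\sigma_u^2,\qquad S_s(f)=\sum_{|v|\le s}\ \sum_{u\supseteq v}\sigma_u^2,\qquad R_{s,t}(f)=\sum_{|u(\kappa)|\le s,\ \ell(\kappa)>t}\hat f(\kappa)^2 .$$
The inner sum in $S_s$ is the superset importance of [10]. The term $v=\emptyset$ shows that $\mathrm{Var}(f)\le S_s(f)$.

**Lemma 1.** *Under (P1–3) there is $A\ge1$, depending only on $H$, such that for all $d$, all integers $s\ge0$, all $t\ge0$ and all $\|f\|_{H_d}\le1$,*
$$U_s(f)\le\gamma^{s+1},\qquad S_s(f)\le(1-\gamma)^{-s},\qquad R_{s,t}(f)\le A^s2^{-\beta t}.$$

*Proof.* By (P1) the constants are orthogonal in $H$ to the functions of mean zero. Hence $\sum_u\|f_u\|_{H_d}^2\le1$. Operator norms multiply under Hilbert tensor products, so (P2) gives $\sigma_u^2\le\gamma^{|u|}\|f_u\|_{H_d}^2$. This proves the first bound.

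Put $\theta=1-\gamma$. A set $u$ has at most $\theta^{-s}(1+\theta)^{|u|}$ subsets of size at most $s$, and $(1+\theta)\gamma\le1$. This proves the second bound.

For univariate $g$, the frequencies of depth at least $l\ge1$ make up the difference between $g$ and its averages over dyadic intervals of length $2^{1-l}$. By (P3) their squared coefficients sum to at most $C_H^22^{-2\beta(l-1)}\|g\|_H^2$. Therefore $\sum_{\kappa\ne\emptyset}2^{\beta\ell(\kappa)}\hat g(\kappa)^2\le A\|g\|_H^2$ for some $A\ge1$. Taking tensor products,
$$\sum_{u(\kappa)=u}2^{\beta\ell(\kappa)}\hat f(\kappa)^2\le A^{|u|}\|f_u\|_{H_d}^2,$$
and the third bound follows. ∎

## 3 Methodology

**A Random Digital Net.** Fix integers $b\ge1$, $J\ge0$ and $m\ge Jb$, and put $q=2^b$ and $n=2^m$. Draw generators $\boldsymbol z^1,\dots,\boldsymbol z^m$ with independent fair digits, conditioned as follows. The first $Jb$ generators are split into $J$ groups of $b$. In each group and each coordinate, the $b\times b$ matrix formed by the first $b$ digits must be invertible over $\mathbb F_2$. Each group then spans a Latin hypercube of $q$ points.

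With an independent uniform shift $\boldsymbol\Delta$, the QMC rule is
$$Q[f]=\frac1n\sum_{T\subseteq[m]}f\Big(\boldsymbol\Delta\oplus\bigoplus_{i\in T}\boldsymbol z^i\Big).$$
Call $\kappa\ne\emptyset$ *aliased* if $w_\kappa(\boldsymbol z^i)=1$ for every $i$, and let $\mathcal D$ be the set of aliased frequencies. Since the $w_\kappa$ are characters for $\oplus$,
$$Q[f]-I[f]=\sum_{\kappa\in\mathcal D}\hat f(\kappa)\,w_\kappa(\boldsymbol\Delta)\tag{1}$$
as functions of $\boldsymbol\Delta$ in $L_2$.

**Lemma 2.** *A frequency $\kappa$ of order $r\ge1$ is aliased with probability $G(\kappa)/n$. Here $G(\kappa)=1$ if $\kappa$ contains a position $(j,i)$ with $i>b$, and otherwise*
$$G(\kappa)=\big(1+(-1)^r(q-1)^{1-r}\big)^J .$$
*In particular $G(\kappa)\le2^J$.*

*Proof.* In the first case the unconditioned digit $(j,i)$ makes the signs $w_\kappa(\boldsymbol z^1),\dots,w_\kappa(\boldsymbol z^m)$ independent and fair.

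In the second case each ungrouped generator contributes a factor $1/2$. The $b$ parities of one group form a sum of $r$ independent vectors, each uniform on $\mathbb F_2^b\setminus\{0\}$. Every non-trivial character has mean $-1/(q-1)$ on that set. The sum therefore vanishes with probability $q^{-1}\big(1+(q-1)(-1/(q-1))^r\big)$. The groups are independent, so these probabilities multiply. ∎

**Control Functionals on the Aliased Frequencies.** Fix integers $s,t\ge0$ and $L\ge1$. The frequencies to be removed are
$$\Lambda=\{\kappa\neq\emptyset:\ |u(\kappa)|\le s,\ \ell(\kappa)\le t\}.$$
For a given coordinate set $v$ there are at most $2^t$ choices of the deepest positions, and at most $2^t$ choices of the remaining positions. So at most $4^t$ members of $\Lambda$ have $u(\kappa)=v$, and $|\Lambda|\le4^tD_s$.

For each $\kappa\in\Lambda\cap\mathcal D$, draw fresh independent uniform points $\boldsymbol y^1,\dots,\boldsymbol y^L$ and compute
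$$c_\kappa=\frac1L\sum_{l=1}^L2^{-|\kappa|}\sum_{\eta\subseteq\kappa}(fw_\kappa)(\boldsymbol y^l\oplus\boldsymbol 1_\eta),$$
where adding $\boldsymbol 1_\eta$ flips the digits in $\eta$. This costs $L2^{|\kappa|}\le L2^t$ evaluations. Our CF is
$$\psi=\sum_{\kappa\in\Lambda\cap\mathcal D}c_\kappa w_\kappa ,\qquad I[\psi]=0 .$$

To respect a fixed budget $N$, choose $\delta\in(0,1/6]$ and let $n$ be the power of two in $(\delta N/2,\delta N]$. Redraw the generators until $\psi$ would cost at most $\delta n$ evaluations. This test does not involve $f$. The *CF estimator* $E[f]$ is the average of $\lfloor N/((1+\delta)n)\rfloor$ independent copies of $Q[f-\psi]$. It is linear and non-adaptive, and it uses at most $N$ evaluations.

**Error Analysis for the CF Estimator.** The basic bound needs no smoothness.

**Theorem 1.** *Suppose that*
$$N\ge2\delta^{-2}\max\big\{2^{Jb},\ (2^J8^tLD_s)^{1/2}\big\}.\tag{2}$$
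*Then $E[f]$ is unbiased for every $f\in L_2$, and*
$$(1-3\delta)\,N\,\mathrm{Var}(E[f])\le\sum_{\kappa\notin\Lambda,\ \kappa\ne\emptyset}G(\kappa)\hat f(\kappa)^2+\frac{2^J4^t}{L}S_s(f).\tag{3}$$

*Proof.* Averaging $w_{\kappa'}w_\kappa$ over all flips of the digits in $\kappa$ gives zero unless $\kappa'\supseteq\kappa$. The $l$-th term in the average defining $c_\kappa$ is therefore $\sum_{\kappa'\supseteq\kappa}\hat f(\kappa')w_{\kappa'\setminus\kappa}(\boldsymbol y^l)$. It follows that
$$\mathbb E\,|c_\kappa-\hat f(\kappa)|^2=\frac1L\sum_{\kappa'\supsetneq\kappa}\hat f(\kappa')^2\le\frac1L\sum_{u\supseteq u(\kappa)}\sigma_u^2 .\tag{4}$$

Condition on the generators and on $\psi$. By (1), $Q[f-\psi]$ has mean $I[f]$ and variance
$$\sum_{\kappa\in\mathcal D\setminus\Lambda}\hat f(\kappa)^2+\sum_{\kappa\in\mathcal D\cap\Lambda}|\hat f(\kappa)-c_\kappa|^2 .$$
In particular it is unbiased whatever the law of the generators. Without redrawing, Lemma 2, (4) and the count $4^t$ show that the expectation of this expression is at most $1/n$ times the right side of (3).

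By (2) we have $n\ge2^{Jb}$, so the net is defined. Also by (2), the expected cost of $\psi$ is at most
$$L2^t\cdot4^tD_s\cdot2^J/n\le\delta^2n .$$
Markov's inequality shows that a draw is accepted with probability at least $1-\delta$. Redrawing thus multiplies the variance by at most $(1-\delta)^{-1}$. Finally, $n$ times the number of copies is at least $N/(1+\delta)-n\ge(1-2\delta)N$, and $(1-\delta)(1-2\delta)\ge1-3\delta$. ∎

With $s=2k$, condition (2) asks for order $d^k$ evaluations. Interactions of order $2k+1$ are too numerous to treat in this way. They are suppressed instead by the alternating sign in Lemma 2.

**Theorem 2.** *For every integer $k\ge0$ and every $\varepsilon\in(0,1)$ there are a constant $C(k,\varepsilon)$ and parameters $b,J,s,t,L,\delta$, all depending only on $k$ and $\varepsilon$, with the following property. For all $d$, all $N\ge C(k,\varepsilon)d^k$ and all $f\in L_2([0,1]^d)$,*
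$$N\,\mathrm{Var}(E[f])\le\sum_{|u|\ge2k+2}\sigma_u^2+\varepsilon S_{2k}(f)+2R_{2k+1,1/\varepsilon}(f).$$

*Proof.* Take $b\ge\max\{6,1/\varepsilon\}$ and set
$$J=\lceil(q-1)^{2k+1/2}\rceil,\quad s=2k,\quad t=2kb,\quad L=b\,2^J4^t,\quad\delta=1/b .$$
Since $D_{2k}\le(2k+1)d^{2k}$, condition (2) holds once $N/d^k$ exceeds a constant depending on $k$ and $b$.

Every non-empty frequency of order at most $2k$ that uses only the first $b$ digits lies in $\Lambda$. So a non-empty $\kappa\notin\Lambda$ is of one of three kinds, and Lemma 2 applies to each.

1. Its order is at least $2k+2$. Then $G(\kappa)\le\exp(J(q-1)^{-2k-1})\le\exp(2/\sqrt{q-1})$.
2. Its order is $2k+1$ and it uses only the first $b$ digits. Then $G(\kappa)\le\exp(-J(q-1)^{-2k})\le\exp(-\sqrt{q-1})$.
3. Its order is at most $2k+1$ and it uses a later digit. Then $G(\kappa)=1$ and $\ell(\kappa)>b$.

Theorem 1 now gives
$$N\,\mathrm{Var}(E[f])\le\frac{e^{2/\sqrt{q-1}}\,U_{2k+1}(f)+e^{-\sqrt{q-1}}\,\mathrm{Var}(f)+R_{2k+1,b}(f)+S_{2k}(f)/b}{1-3/b}.$$
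Because $U_{2k+1}(f)\le\mathrm{Var}(f)\le S_{2k}(f)$, the claim follows when $b$ is large enough in terms of $\varepsilon$. ∎

**Theory: Lower Bounds.** We use Bakhvalov's averaging principle [1] with a Gaussian prior whose norm concentrates, as in Pinsker's theorem [15]. The prior is built from products of functions, so that one evaluation observes a matrix only through a rank-one functional. This use of rank comes from Vybíral's Schur product inequality [21] and its application to deterministic quadrature [7].

**Theorem 3.** *Let $H$ be a reproducing kernel Hilbert space that satisfies (P1). Suppose $\varphi,\varphi^2\in H$, $\int\varphi=0$ and $\int\varphi^2=1$. Put $\Theta=\|\varphi^2\|_H^2$, and suppose $\gamma_\varphi:=\|\varphi\|_H^{-2}\le1$.*

*(a) If $1\le k\le d$ and $1\le N\le\frac12\binom dk$, then $V(N,H_d)\ge c\,\gamma_\varphi^{2k}e^{-\Theta k^2/d}$ with an absolute constant $c>0$.*

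*(b) If $k\ge1$ is fixed, $N\to\infty$ and $N/d^k\to0$, then $\liminf V(N,H_d)\ge\gamma_\varphi^{2k}$.*

*Proof.* Let $M=\binom dk$. We may assume $N<M$. Let $\boldsymbol v(\boldsymbol x)\in\mathbb R^M$ have entries $\varphi_u(\boldsymbol x)=\prod_{j\in u}\varphi(x_j)$ for $|u|=k$, so that $\int\boldsymbol v\boldsymbol v^\top=\mathrm{Id}$. Let $\Gamma$ be an $M\times M$ matrix of independent standard normal variables, and let $Z\sim\mathcal N(0,\tau^2)$ be independent of $\Gamma$. The prior is
$$f=f_\Gamma+Zf_0,\qquad f_\Gamma=\boldsymbol v^\top\Gamma\boldsymbol v/M,\qquad f_0=|\boldsymbol v|^2/M .$$

*Step 1: posterior variance.* Fix nodes $\boldsymbol x^1,\dots,\boldsymbol x^N$ and real weights $a_i$. Put
$$W=M^{-1}\sum_ia_i\,\boldsymbol v(\boldsymbol x^i)\boldsymbol v(\boldsymbol x^i)^\top,\qquad\omega=\operatorname{tr}W .$$
The matrix $W$ is symmetric with rank at most $N$, so its Frobenius norm satisfies $\|W\|_F^2\ge\omega^2/N$. Hence
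$$\begin{aligned}\mathbb E\Big|I[f]-\sum_ia_if(\boldsymbol x^i)\Big|^2&=\|\mathrm{Id}/M-W\|_F^2+\tau^2(1-\omega)^2\\&\ge\omega^2\Big(\frac1N-\frac1M\Big)+\Big(\tau^2+\frac1M\Big)(1-\omega)^2\\&\ge\Big(\frac1{\tau^2}+\frac N{1-N/M}\Big)^{-1}=:\zeta^2 .\end{aligned}$$
The posterior variance of $I[f]$ is the minimum of the left side over the weights, so it is at least $\zeta^2$.

If the nodes are chosen adaptively, the posterior is the Gaussian posterior for the nodes actually used [19, Ch. 6]. Among intervals of a given length, the one centred at the mean has the largest normal probability. Conditioning on the random seed and the data, we conclude that every algorithm satisfies
$$\mathbb P\big(|\hat I[f]-I[f]|^2>\zeta^2y\big)\ge\mathbb P(\xi^2>y),\qquad y\ge0,$$
where $\xi$ is standard normal.

Suppose $\mathbb P(\|f\|_{H_d}>\varrho)\le p$. Apply the last inequality to the algorithm $f\mapsto\varrho\hat I[f/\varrho]$, discard the event $\|f\|_{H_d}>\varrho$, and integrate over $y$. This gives
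$$V(N,H_d)\ge\frac{N\zeta^2}{\varrho^2}\,\chi(p),\qquad\chi(p)=\int_0^\infty\big(\mathbb P(\xi^2>y)-p\big)_+dy .\tag{5}$$
Note that $\chi(1/2)>0$, and that $\chi(p)\to1$ as $p\to0$.

*Step 2: size of the prior.* Let $u,u'$ be independent uniform $k$-subsets of $[d]$, and put $X=|u\cap u'|$. By (P1), $\langle\varphi^2,1\rangle_H=1$ and $\Theta\ge1$. Thus
$$\|\varphi_u\varphi_{u'}\|_{H_d}^2=\gamma_\varphi^{-2(k-X)}\Theta^X,\qquad\langle\varphi_u^2,\varphi_{u'}^2\rangle_{H_d}=\Theta^X .$$
A given set of size $i$ lies in $u'$ with probability at most $(k/d)^i$. Therefore
$$\mathbb E\,\Theta^X\le\sum_i\binom ki(\Theta-1)^i(k/d)^i\le e^{\Theta k^2/d},$$
and so
$$\mathbb E\|f_\Gamma\|_{H_d}^2\le\gamma_\varphi^{-2k}e^{\Theta k^2/d},\qquad\|f_0\|_{H_d}^2\le e^{\Theta k^2/d}.\tag{6}$$

*Step 3: part (a).* Take $\tau=1$, so that $\zeta^2\ge1/(3N)$. By (6) and Markov's inequality, (5) applies with $p=1/2$ and $\varrho^2=4\gamma_\varphi^{-2k}e^{\Theta k^2/d}$.

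*Step 4: part (b).* Take $\tau^2=N^{-1/2}$. Then $N\zeta^2\to1$, and $\|Zf_0\|_{H_d}\to0$ in probability by (6). The Gaussian quadratic form $\|f_\Gamma\|_{H_d}^2$ has variance
$$2\,\mathbb E\,\langle\varphi_{u_1}\varphi_{u_2},\varphi_{u_3}\varphi_{u_4}\rangle_{H_d}^2,$$
where $u_1,\dots,u_4$ are independent uniform $k$-subsets. The inner product is bounded independently of $d$. It vanishes when the four sets are pairwise disjoint, because $\langle\varphi,1\rangle_H=0$. They fail to be pairwise disjoint with probability at most $6k^2/d$, so the variance tends to zero. By (6) and Chebyshev's inequality, (5) applies with $p\to0$ for every fixed $\varrho^2>\gamma_\varphi^{-2k}$. ∎

**Theory: Polynomial Budgets.** The upper and lower bounds meet, which gives the main result.

**Theorem 4.** *Let Assumptions 1–2 hold and fix an integer $k\ge0$. If $d\to\infty$, $N/d^k\to\infty$ and $N/d^{k+1}\to0$, then*
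$$V(N,H_d)\longrightarrow\gamma^{2k+2}.$$
*The limit is attained by an unbiased CF estimator that depends on the kernel only through the density $\rho$.*

*Proof.* For the lower bound, apply Theorem 3(b) with $k+1$ in place of $k$ and with the function $\varphi$ from (P2), for which $\gamma_\varphi=\gamma$.

For the upper bound, let $\varepsilon\to0$ so slowly that $N\ge C(k,\varepsilon)d^k$ for all large $d$. This choice does not involve $K$. By Theorem 2 and Lemma 1,
$$\sup_{\|f\|_{H_d}\le1}N\,\mathrm{Var}(E[f])\le\gamma^{2k+2}+\varepsilon(1-\gamma)^{-2k}+2A^{2k+1}2^{-\beta/\varepsilon},$$
and the right side tends to $\gamma^{2k+2}$. ∎

The next bound answers (Q2). Its proof follows Novak's lower bound for randomised approximation [11].

**Proposition 1.** *Work in the normalised space, with $k+1\le d$. Let $f^\sharp\in L_2$ be any approximation computed from at most $N$ values of $f$. Estimate $I[f]$ by $I[f^\sharp]$ plus the average of $f-f^\sharp$ over $N'\le N$ fresh independent uniform points. Then*
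$$\sup_{\|f\|_{H_d}\le1}N\cdot\mathrm{MSE}\ge\gamma^{k+1}\Big(1-N\Big/\binom d{k+1}\Big).$$

*Proof.* The MSE equals $\mathbb E\,\mathrm{Var}(f-f^\sharp)/N'$. The span of the $\varphi_u$ with $|u|=k+1$ has dimension $M=\binom d{k+1}$. Its elements have mean zero and satisfy $\int f^2=\gamma^{k+1}\|f\|_{H_d}^2$.

Draw $f$ uniformly from the unit sphere of this span. Each evaluation reveals at most one new orthogonal coordinate. By rotation invariance, the unobserved component is symmetric given the data and has expected squared norm at least $1-N/M$. Hence $\mathbb E\,\mathrm{Var}(f-f^\sharp)\ge\gamma^{k+1}(1-N/M)$. ∎

*Remark:* Let $\lambda_1\ge\lambda_2\ge\dots$ be the squared singular values of the normalised embedding $H_d\to L_2$. Only $O(d^k)$ of them exceed $\gamma^{k+1}$, and that value has multiplicity at least $\binom d{k+1}$. In the regime of Theorem 4 we therefore have $\lambda_N=\gamma^{k+1}$ for large $d$. The minimax MSE is asymptotic to $\lambda_N^2/N$, against $\lambda_N/N$ for approximation followed by MC.

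**Theory: Sub-Exponential Budgets.** The doubled exponent persists when $k$ grows with $d$.

**Theorem 5.** *Under Assumptions 1–2 there are $c,C>0$, depending only on $K$, such that for all integers $1\le k\le d/2$,*
$$V(N,H_d)\le6\gamma^{2k}\quad\text{if }N\ge(Cd/k)^k,$$
$$V(N,H_d)\ge c\,\gamma^{2k}e^{-Ck^2/d}\quad\text{if }N\le\tfrac12(d/k)^k .$$
*Consequently, if $d\to\infty$, $\log N/\log d\to\infty$ and $\log N=o(d)$, then*
$$V(N,H_d)=\gamma^{(2+o(1))k_*},\qquad k_*=\frac{\log N}{\log(d/\log N)} .$$

*Proof.* The lower bound follows from Theorem 3(a), since $\binom dk\ge(d/k)^k$.

For the upper bound, use Theorem 1 with $J=0$, $s=2k$, $\delta=1/6$ and
$$t=\lceil2k\beta^{-1}\log_2(A/\gamma)\rceil,\qquad L=\lceil4^t(\gamma(1-\gamma))^{-2k}\rceil .$$
Now $G\equiv1$, so the right side of (3) is at most $U_{2k}+R_{2k,t}+4^tS_{2k}/L$. By Lemma 1 this is at most $3\gamma^{2k}$ on the unit ball. Both $8^t$ and $L$ grow at most exponentially in $k$, and $D_{2k}\le(ed/(2k))^{2k}$. Hence $N\ge(Cd/k)^k$ implies (2) for a suitable $C$.

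In the last statement, $k_*\to\infty$ and $k_*/d\to0$. For fixed $\theta,a>0$ and $k\sim\theta k_*$ we have $k\log(ad/k)\sim\theta\log N$. So the upper bound eventually applies for each $\theta<1$, and the lower bound for each $\theta>1$. Since $k^2/d=o(k)$, letting $\theta\to1$ completes the proof. ∎

## 4 Examples

**Non-Negative Kernels.** For these kernels Assumption 2 is automatic.

**Corollary 1.** *Theorems 4 and 5 hold for every kernel $K\ge0$ that satisfies Assumption 1. This includes the Matérn kernels and the Wendland kernels of index at least one used in [13].*

*Proof.* We work before normalisation. The kernel is continuous, and $K(x,x)>0$ because $1\in H$. So $K$ is positive near the diagonal, and $h>0$.

The operator $Tg=\int K(\cdot,y)g(y)/h(y)\,dy$ is compact and self-adjoint on $H$. It satisfies $\langle Tg,g\rangle_H=\int g^2/h$ and $Th=h$. Hence $\gamma$ is an eigenvalue of $T$, with an eigenfunction $g$ of mean zero. The continuous function $a=g/h$ is not constant, so
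$$\gamma\int a^2h=\iint K(x,y)a(x)a(y)=\int a^2h-\frac12\iint K(x,y)\,(a(x)-a(y))^2<\int a^2h .\qquad∎$$

**Sobolev Spaces of Unknown Order.** For an integer $\alpha\ge1$, let $SH^\alpha$ and $H^\alpha$ be the spaces on $[0,1]^d$ with squared norm $\sum_{\boldsymbol a}\|D^{\boldsymbol a}f\|_{L_2}^2$. The sum runs over $\max_ja_j\le\alpha$ for $SH^\alpha$ and over $\sum_ja_j\le\alpha$ for $H^\alpha$.

The space $SH^\alpha$ is a tensor power with $h=1$. Write $\gamma_\alpha$ for its constant $\gamma$. Poincaré's inequality, which is sharp for $\cos\pi x$, gives $\gamma_1=1/(1+\pi^2)$. The $\gamma_\alpha$ decrease to a limit $\gamma_\infty$, and the test function $x-1/2$ shows that $\gamma_\infty\ge1/13$.

**Corollary 2.** *Fix $k\ge0$, and let $d\to\infty$, $N/d^k\to\infty$ and $N/d^{k+1}\to0$. Then*

*(a) $V(N,SH^\alpha)\to\gamma_\alpha^{2k+2}$ for each fixed integer $\alpha\ge1$;*

*(b) $V(N,H^{\alpha_d})\to\gamma_\infty^{2k+2}$ for any integers $\alpha_d>d/2$.*

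*One sequence of unbiased CF estimators attains all of these limits.*

*Proof.* Part (a) is Theorem 4 with $\rho=1$. We use the same estimators for (b), and write $\alpha=\alpha_d$ and $s=2k+2$. We may assume $\alpha\ge s$.

Let $P_j$ denote averaging over $x_j$. The derivative $D^{\boldsymbol a}$ commutes with $P_j$ if $a_j=0$, and annihilates its range otherwise. So the $P_j$ are commuting orthogonal projections in $H^\alpha$, and the ANOVA components are orthogonal in $H^\alpha$. For $\|f\|_{H^\alpha}\le1$ we bound the three terms in Theorem 2.

- Put $i=\lfloor\alpha/s\rfloor$. For $|u|\ge s$, apply the univariate inequality defining $\gamma_i$ in $s$ of the coordinates of $u$. This gives $\sigma_u^2\le\gamma_i^s\|f_u\|_{H^\alpha}^2$. The first term is thus at most $\gamma_i^s$, which tends to $\gamma_\infty^s$.
- Poincaré's inequality in each coordinate of $v$ gives $\sum_{u\supseteq v}\sigma_u^2\le\|(\prod_{j\in v}\partial_j)f\|_{L_2}^2$. Hence $S_{2k}(f)\le1$.
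- For $|u|\le2k+1$ we have $\|f_u\|_{SH^1}\le\|f_u\|_{H^\alpha}$. Apply Lemma 1 for $SH^1$ to the sum of these components. It shows that $R_{2k+1,1/\varepsilon}(f)\to0$ uniformly.

This proves the upper bound.

For the lower bound, let $H^\infty$ be the univariate space with squared norm $\sum_{i\ge0}\|g^{(i)}\|_{L_2}^2$. It satisfies (P1) and contains all polynomials. The unit ball of its tensor power lies in that of $H^\alpha$. Apply Theorem 3(b), with $k+1$ in place of $k$, to a polynomial $\varphi$. By the Supplement, $\gamma_\varphi$ can be taken arbitrarily close to $\gamma_\infty$. ∎

This answers (Q3): in these spaces, unknown smoothness does not even change the limiting constant. For $SH^1$ the limiting worst-case values of $N\times\mathrm{MSE}$ are as follows.

| Budget | MC | MC with a CF (lower bound) | Minimax, attained by QMC with a CF |
|---|---|---|---|
| $1\ll N\ll d$ | $9.2\times10^{-2}$ | $9.2\times10^{-2}$ | $8.5\times10^{-3}$ |
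| $d\ll N\ll d^2$ | $9.2\times10^{-2}$ | $8.5\times10^{-3}$ | $7.2\times10^{-5}$ |
| $d^2\ll N\ll d^3$ | $9.2\times10^{-2}$ | $7.8\times10^{-4}$ | $6.1\times10^{-7}$ |

## 5 Discussion

In high dimensions a CF need not approximate the integrand. It is enough to fit the few low-order coefficients that the point set confuses with the mean. With $N\gg d^k$ evaluations, this and the Latin groups remove interactions up to order $2k+1$ in the spaces studied here. While $N\ll d^{k+1}$, no algorithm improves on the resulting worst-case constant.

The results have limits. The constant $C(k,\varepsilon)$ is very large, mainly because of the Latin groups, and we report no experiments. The variant with $J=0$ is the natural one to try numerically. The term $S_{2k}(f)$ can be large when $f$ has substantial interactions of very high order, so we do not claim that the estimator beats MC for every $f\in L_2$.

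Three cases remain open. The first is the exact constant in the transition windows $N\asymp d^k$. The second is isotropic smoothness of fixed order as $d\to\infty$. The third is the Gaussian kernel, whose native space lacks the multiplicative structure used in our lower bound.

### Supplementary Text

The following fact was used in Corollary 2.

**Proposition.** *There are polynomials $p_n$ with $\int p_n=0$, $\int p_n^2=1$ and $\|p_n\|_{H^\infty}^2\to1/\gamma_\infty$.*

*Proof.* Let $\varphi_\alpha$ be extremal for $\gamma_\alpha$, with mean zero and unit $L_2$ norm. Then $\|\varphi_\alpha\|_{H^\alpha}^2\le1/\gamma_\infty$. By Rellich's theorem and a diagonal argument, a subsequence converges in every $H^i([0,1])$ to some $\varphi$. This limit has mean zero, unit $L_2$ norm and $\|\varphi\|_{H^\infty}^2\le1/\gamma_\infty$. Equality holds, because $\|\varphi\|_{H^\infty}^2\ge1/\gamma_\alpha$ for every $\alpha$.

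Choose $p_n$ of degree at most $n$ so that $\int(\varphi-p_n)^{(i)}=0$ for $0\le i\le n$. These conditions form a non-singular triangular system. Repeated use of Poincaré's inequality gives
$$\|(\varphi-p_n)^{(i)}\|_{L_2}\le\pi^{-(n+1-i)}\|\varphi^{(n+1)}\|_{L_2},\qquad0\le i\le n .$$
Hence $\|\varphi-p_n\|_{H^\infty}^2\le2\sum_{i>n}\|\varphi^{(i)}\|_{L_2}^2\to0$. For large $n$, rescale $p_n$ to have unit $L_2$ norm. ∎
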